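# Action-Dependent Policy Iteration by Removing One Agent: Short Proofs of Convergence and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning, an action dependency graph (ADG) specifies which earlier actions each agent observes. Ding, Tang and Jing proved that policy iteration on any ADG stops at a locally optimal policy, and that such a policy is globally optimal when the ADG is compatible with its value function. Their convergence proof uses an expanded decision process and an induction over all subsets of predecessors, taken in a specially constructed order. We prove both statements, with no added hypothesis, by removing one agent at a time. For convergence, we fix the action of the first agent, which turns any cycle of improving updates into a cycle with fewer agents. For optimality, we substitute the policy of the last agent into the objective. The only outside facts needed for the two theorems are the basic properties of Bellman operators.

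## 1 INTRODUCTION

Cooperating agents that improve their policies one at a time can stop at a poor equilibrium. Letting each agent react to the actions of all its predecessors removes this problem, but the policy tables then grow exponentially with the number of agents. A sparse action dependency graph (ADG) $G_d$ keeps the tables small by letting each agent react only to its parents.

Ding et al. [2026] developed the theory of policy iteration in this setting. Their main result has two parts. Their Theorem 5.1 states that, for every ADG, the iteration reaches a $G_d$-locally optimal policy in finitely many steps. Their Theorem 4.4 states that a $G_d$-locally optimal policy is globally optimal if $G_d$ is compatible with its value function.

Convergence is the harder part. The value function is nondecreasing, but it does not depend on table entries that the current joint action never uses. Local optimality concerns these entries too, so one must show that they stop changing. The original proof passes to an expanded decision process, orders the subsets of $\{1,\dots,n-1\}$, and proves convergence of the conditional policies subset by subset. It takes six auxiliary results and more than forty numbered displays.

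This paper gives simpler proofs of both theorems and makes three contributions.

(i) We derive convergence from one combinatorial fact: for a fixed objective, improving changes of single table entries cannot form a cycle. Its proof fixes the action of the first agent. No expanded process, order on subsets, or reduction between subsets is needed.

(ii) We prove optimality by applying the statement itself to the first $n-1$ agents. As in the original, the mechanism is variable elimination, but the auxiliary induction over prefixes of actions disappears.

(iii) We observe that the same convergence proof allows any order of updates, and allows any strictly better action in place of a best one.

Appendices A and B contain the complete proofs.

## 2 RELATED WORK

**Action-dependent policy.** The definitions, algorithm, theorems and corollaries of Sections 4 and 5 are those of Ding et al. [2026], in lighter notation. Their earlier preprint [Ding et al., 2025] proves convergence under a graph condition and a uniqueness assumption on maximizers, and leaves general ADGs open. The algorithm extends the agent-by-agent policy iteration of Bertsekas [2021]. We follow Bertsekas and Ding et al. in first showing that the value function stabilizes; our contribution is the argument after that point. Gradient methods for action-dependent policies are studied by Chen and Zhang [2023] and, for linear quadratic control, by Liu et al. [2026]. We know of no proof of the convergence theorem for arbitrary ADGs other than the original.

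**Improvement dynamics.** Proving termination by excluding improvement cycles is standard in game theory [Monderer and Shapley, 1996, Kukushkin, 2002]. The closest result to our Lemma B.2 is Proposition 5 of Brihaye et al. [2017], which shows that subgame improvements terminate in finite games of perfect information. It covers the fully dense ADG. Its proof removes a last decision node, where the payoff of each action is fixed. In a sparse ADG, one table entry serves many histories, and the history at which it is evaluated moves when earlier agents update. We therefore remove the first agent instead.

**Variable elimination.** Maximizing a sum of local functions one variable at a time is classical [Bertelè and Brioschi, 1972], and Guestrin et al. [2002] applied it to coordination graphs. Our optimality proof uses one step of this method, the same step that appears in Lemma A.1 of Ding et al. [2026]. Lauritzen and Nilsson [2001] give related structural conditions under which single-policy updates are optimal in influence diagrams.

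## 3 PRELIMINARY

Consider agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, a transition kernel $P$, a common reward $r$, and a discount factor $\gamma\in[0,1)$. A deterministic joint policy $\pi:\mathcal S\to\mathcal A$ has discounted value $V^\pi$. For $V:\mathcal S\to\mathbb R$, put

$$Q^V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad Q^\pi=Q^{V^\pi}.$$

The Bellman operators $\mathcal T_\pi V(s)=Q^V(s,\pi(s))$ and $\mathcal TV(s)=\max_aQ^V(s,a)$ are monotone contractions. Their unique fixed points are $V^\pi$ and the optimal value $V^*$ [Puterman, 1994, Chapter 6]. We call $\pi$ *globally optimal* if $V^\pi=V^*$. Two standard consequences will be used.

**(P1)** If $Q^\pi(s,\pi'(s))\ge Q^\pi(s,\pi(s))$ for all $s$, then $V^{\pi'}\ge V^\pi$. Indeed, $\mathcal T_{\pi'}V^\pi\ge V^\pi$, and iterating $\mathcal T_{\pi'}$ gives the claim.

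**(P2)** If $\pi(s)$ maximizes $Q^\pi(s,\cdot)$ for all $s$, then $\pi$ is globally optimal. Indeed, $\mathcal TV^\pi=V^\pi$.

### 3.1 COORDINATION GRAPH

An undirected graph $G_c=(\mathcal N,\mathcal E_c)$ is a *coordination graph* (CG) of $Q^\pi$ if one can write

$$Q^\pi(s,a)=\sum_{i\in\mathcal N}Q_i^\pi(s,a_i)+\sum_{(i,j)\in\mathcal E_c}Q^\pi_{ij}(s,a_i,a_j).\tag{1}$$

### 3.2 NOTATIONS

For $C\subseteq\mathcal N$, let $\mathcal A_C=\prod_{i\in C}\mathcal A_i$, and let $a_C$ be the restriction of $a$ to $C$. An element of $\mathcal A_C$ is an *assignment* to $C$. We write $\varnothing$ for the empty assignment and $a_{<i}$ for $(a_1,\dots,a_{i-1})$. In directed graphs $G_d$ and $G_b$, the parent sets of $i$ are $N_d(i)$ and $N_b(i)$.

## 4 OPTIMALITY OF COMPATIBLE ADG

### 4.1 ACTION DEPENDENCY GRAPH

An ADG is a directed graph $G_d$ on $\mathcal N$ in which every edge $(j,i)$ has $j<i$. A *policy with ADG $G_d$* consists of tables $\pi_i:\mathcal S\times\mathcal A_{N_d(i)}\to\mathcal A_i$.

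Most of our arguments take place at a single state. A *one-stage policy* is a tuple $\sigma$ of tables $\sigma_i:\mathcal A_{N_d(i)}\to\mathcal A_i$. Its *entries* are indexed by the pairs $(i,u)$ with $u\in\mathcal A_{N_d(i)}$. Given an assignment $v$ to any set $C$, the *rollout* $\sigma[v]$ is the joint action $x$ computed in the order $1,\dots,n$ by

$$x_i=\begin{cases}v_i,&i\in C,\\ \sigma_i(x_{N_d(i)}),&i\notin C.\end{cases}\tag{2}$$

Thus the agents in $C$ are forced and the others follow their tables. Forcing agents to take the actions they would take anyway leaves a rollout unchanged. For an entry $(i,u)$, we write $\sigma[u,a_i]$ for the rollout that forces both $u$ and the action $a_i$ of agent $i$.

Fixing a state $s$ in a policy $\pi$ gives a one-stage policy $\pi|_s$, and the induced joint policy is $\pi(s)=\pi|_s[\varnothing]$. The rollout $\pi|_s[a_C]$ is written $\pi_{\mathcal N,C}(s,a_C)$ by Ding et al. [2026].

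### 4.2 OPTIMALITY GUARANTEE

**Definition 4.1** (Local Optimality)**.** A one-stage policy $\sigma$ is *locally optimal* for $f:\mathcal A\to\mathbb R$ if

$$f(\sigma[u])=\max_{a_i\in\mathcal A_i}f(\sigma[u,a_i])\quad\text{for every entry }(i,u).\tag{3}$$

A policy $\pi$ is *$G_d$-locally optimal* if $\pi|_s$ is locally optimal for $Q^\pi(s,\cdot)$ at every state $s$.

**Definition 4.2** (Compatibility)**.** An ADG $G_d$ is *compatible* with $f:\mathcal A\to\mathbb R$ if it has a subgraph $G_b$ on $\mathcal N$ such that each parent set $N_b(i)$ is a clique of $G_b$, ignoring directions, and

$$f(a)=\sum_{i=1}^n f_i(a_{N_b(i)},a_i)\tag{4}$$

for some functions $f_i$. A graph with this clique property is said to have *no immoralities*.

**Theorem 4.3** (Optimality; Theorem 4.4 of Ding et al. [2026], proof in Appendix A)**.** *Suppose that $\pi$ is $G_d$-locally optimal and that $G_d$ is compatible with $Q^\pi(s,\cdot)$ at every state $s$. Then $\pi$ is globally optimal.*

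*Proof Sketch.* The last agent observes every action that interacts with its own, so local optimality makes its table a best response to every $a_{<n}$. Substituting this table into the objective gives a problem of the same kind with $n-1$ agents and the same maximum. □

**Corollary 4.4** (Optimality from a CG; Corollary 4.6 of Ding et al. [2026], proof in Appendix A)**.** *Let $G_h$ be a chordal graph on $\mathcal N$ containing a CG $G_c$ of $Q^\pi$. Then $G_h$ has an acyclic orientation without immoralities. If $G_d$ contains such an orientation and $\pi$ is $G_d$-locally optimal, then $\pi$ is globally optimal.*

When $G_d$ contains such an orientation, we say that $G_d$ is *compatible with $G_c$*.

## 5 CONVERGENCE OF POLICY ITERATION

### 5.1 CONVERGENCE TO A LOCALLY OPTIMAL POLICY

**Algorithm 1** Action-dependent policy iteration [Ding et al., 2026]

Start from any policy $\pi^1$ with ADG $G_d$. For $k=1,2,\dots$:

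1. *Evaluation.* Compute $Q^{\pi^k}$, and let $\pi$ be a working copy of $\pi^k$.
2. *Sweep.* For $i=1,\dots,n$, and for every $s\in\mathcal S$ and $u\in\mathcal A_{N_d(i)}$, give each $a_i\in\mathcal A_i$ the score
$$Q^{\pi^k}\big(s,\pi|_s[u,a_i]\big).\tag{5}$$
Keep $\pi_i(s,u)$ if its score is maximal. Otherwise overwrite it with any action of maximal score.
3. Set $\pi^{k+1}=\pi$. Stop if $\pi^{k+1}=\pi^k$.

The score (5) does not involve the table of agent $i$. Updating that agent's entries one at a time is therefore the same as updating them simultaneously.

In (5), the agents before $i$ use their new tables, and the agents after $i$ respond to the resulting actions with their old tables. This is update (32) of Ding et al. [2026], for which their theorem is proved, and it is also the update of Ding et al. [2025]. Display (12) of the 2026 paper has to be read in this sense, as Appendix C explains.

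**Theorem 5.1** (Convergence; Theorem 5.1 of Ding et al. [2026], proof in Appendix B)**.** *For every ADG $G_d$ and every initial policy, Algorithm 1 stops after finitely many sweeps at a $G_d$-locally optimal policy.*

*Proof Sketch.* The value function is nondecreasing, so eventually the objective at each state is fixed. It remains to exclude a cycle of improving updates for a fixed objective. Agent 1 cannot change along such a cycle. Substituting a suitable action for agent 1 then produces a cycle with one agent fewer, so there is no smallest counterexample. □

*Remark 5.2.* The proof uses only two properties of a sweep: it visits every entry once, and it changes an entry exactly when a strictly better action exists, choosing such an action. Hence the order of the entries may be arbitrary and may vary between sweeps, and the new action need not be a maximizer.

### 5.2 CONVERGENCE TO A GLOBALLY OPTIMAL POLICY

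The two theorems combine to give global convergence, for a fixed CG and for one that varies with the policy.

**Corollary 5.3** (Corollaries 5.2 and 5.3 of Ding et al. [2026], proof in Appendix B)**.** *Algorithm 1 stops after finitely many sweeps at a globally optimal policy in each of the following settings.*

*(i) The ADG is compatible with a graph $G_c$ that is a CG of $Q^\pi$ for every $\pi$.*

*(ii) Each joint policy $\pi:\mathcal S\to\mathcal A$ is assigned a CG $G_c(\pi)$ of $Q^\pi$, and the initial ADG is compatible with $G_c(\pi^1)$. Whenever a sweep changes the CG, the ADG is replaced by one compatible with the new CG, and the tables are refilled so as to preserve the joint policy.*

## 6 CONCLUSION

Both guarantees for action-dependent policy iteration follow by induction on the number of agents. The first agent observes no actions, so its action can be fixed, and this gives convergence. No agent observes the last agent, so its table can be absorbed into the objective, and this gives optimality. The convergence argument excludes cycles but gives no useful bound on the number of sweeps. Finding such a bound for general sparse ADGs is a natural next question.

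## A PROOF OF OPTIMALITY

**Proof of Theorem 4.3**

By (P2), it suffices to prove the following one-stage statement and apply it to $f=Q^\pi(s,\cdot)$ and $\sigma=\pi|_s$ at each state:

*If $G_d$ is compatible with $f$ and $\sigma$ is locally optimal for $f$, then $f(\sigma[\varnothing])=\max f$.*

We use induction on $n$. For $n=1$, the statement is (3).

Let $n>1$, and consider an entry $(n,u)$. In the rollout $\sigma[u,a_n]$, the first $n-1$ actions do not depend on $a_n$, and those in $N_b(n)\subseteq N_d(n)$ are given by $u$. Only $f_n$ involves $a_n$ in (4), so (3) says that $\sigma_n(u)$ maximizes $f_n(u_{N_b(n)},\cdot)$. Hence, for every $a_{<n}$,

$$g(a_{<n}):=f\big(a_{<n},\sigma_n(a_{N_d(n)})\big)=\sum_{i<n}f_i(a_{N_b(i)},a_i)+\max_{a_n}f_n(a_{N_b(n)},a_n).\tag{6}$$

In particular, $\max g=\max f$.

Let $j$ be the largest element of the clique $N_b(n)$, or $j=1$ if it is empty. Then $N_b(n)\subseteq N_b(j)\cup\{j\}$, so the last term of (6) can be added to $f_j$. Thus $G_d$ with vertex $n$ deleted is compatible with $g$.

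Let $\sigma'=(\sigma_1,\dots,\sigma_{n-1})$. By the definition of $g$, we have $g(\sigma'[v])=f(\sigma[v])$ for every assignment $v$ not involving agent $n$. So (3) for $\sigma$ and $f$ gives (3) for $\sigma'$ and $g$. By induction,

$$f(\sigma[\varnothing])=g(\sigma'[\varnothing])=\max g=\max f.\qquad\square$$

**Proof of Corollary 4.4**

The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique [Fulkerson and Gross, 1965]. Directing each edge toward its later endpoint gives an acyclic orientation without immoralities.

Let $G_b\subseteq G_d$ be any such orientation of $G_h$. In (1), assign each vertex term to its vertex and each edge term to the head of that edge in $G_b$. This gives (4) at every state, so Theorem 4.3 applies. □

## B PROOF OF CONVERGENCE

Fix any function $f:\mathcal A\to\mathbb R$. We call $\sigma\to\tau$ an *$f$-switch at $(i,u)$* if the one-stage policies $\sigma$ and $\tau$ differ only in the entry $(i,u)$ and

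$$f(\tau[u])>f(\sigma[u]).\tag{7}$$

**Lemma B.1.** *If $\sigma\to\tau$ is an $f$-switch, then either $\tau[\varnothing]=\sigma[\varnothing]$ or $f(\tau[\varnothing])>f(\sigma[\varnothing])$.*

*Proof.* Let the switch be at $(i,u)$. The rollouts $\sigma[\varnothing]$ and $\tau[\varnothing]$ agree before agent $i$, so they give the same assignment to $N_d(i)$. If this assignment is not $u$, the changed entry is never read, and the rollouts coincide. If it is $u$, then $\sigma[\varnothing]=\sigma[u]$ and $\tau[\varnothing]=\tau[u]$, and (7) applies. □

**Lemma B.2.** *For any ADG and any $f$, there is no infinite sequence $\sigma^1\to\sigma^2\to\cdots$ of $f$-switches.*

*Proof.* There are finitely many one-stage policies, so an infinite sequence would contain a cycle. Among all cycles, for all action sets, ADGs and objectives, take one with the fewest agents.

By Lemma B.1, the rollout $\sigma[\varnothing]$ is the same for every $\sigma$ on the cycle. Agent 1 has no parents, so its table is a single action, the first coordinate $c$ of this rollout. Hence agent 1 never switches, and $n>1$.

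Choose $z\in\mathcal A_1$ as follows. If some switch of the cycle is made by an agent $i$ with $1\notin N_d(i)$, let $z=c$. Otherwise take any switch of the cycle, say at $(i,u)$, and let $z=u_1$.

Now delete agent 1 and substitute $a_1=z$ into $f$ and into all tables. This gives an objective $f^z=f(z,\cdot)$ and, for each $\sigma$, a one-stage policy $\sigma^z$ of agents $2,\dots,n$. Each switch $\sigma\to\tau$ of the cycle, at an entry $(i,u)$, falls into one of two cases.

(i) *$1\in N_d(i)$ and $u_1\ne z$.* The substitution discards the changed entry, so $\sigma^z=\tau^z$.

(ii) *Either $1\in N_d(i)$ and $u_1=z$, or $1\notin N_d(i)$.* Agent 1 plays $z$ in both $\sigma[u]$ and $\tau[u]$. In the first alternative it is forced to. In the second it plays $c$, and $c=z$ by our choice. Let $v$ be $u$ with the coordinate of agent 1 removed, if present. By (2), $\sigma[u]=(z,\sigma^z[v])$ and $\tau[u]=(z,\tau^z[v])$. The policies $\sigma^z$ and $\tau^z$ differ only at $(i,v)$, and

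$$f^z(\tau^z[v])=f(\tau[u])>f(\sigma[u])=f^z(\sigma^z[v]).$$

So $\sigma^z\to\tau^z$ is an $f^z$-switch.

By the choice of $z$, case (ii) occurs at least once. Omitting the steps of case (i) therefore leaves a cycle of $f^z$-switches with $n-1$ agents, which contradicts minimality. □

**Proof of Theorem 5.1**

At any entry $(i,u)$ we have $\sigma[u]=\sigma[u,\sigma_i(u)]$, and $\sigma[u,a_i]$ does not depend on $\sigma_i$. An entry is overwritten only by an action with a strictly larger score (5). Hence every change made at state $s$ during sweep $k$ is a $Q^{\pi^k}(s,\cdot)$-switch. Lemma B.1 gives

$$Q^{\pi^k}(s,\pi^{k+1}(s))\ge Q^{\pi^k}(s,\pi^k(s))\quad\text{for all }s,\tag{8}$$

and so $V^{\pi^{k+1}}\ge V^{\pi^k}$ by (P1).

Suppose the algorithm never stops. Since there are finitely many policies, $V^{\pi^k}$ is eventually constant, and from then on $Q^{\pi^k}$ is a fixed function $Q$. Every sweep makes a change and $\mathcal S$ is finite, so some state $s$ undergoes an infinite sequence of $Q(s,\cdot)$-switches. This contradicts Lemma B.2.

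Thus $\pi^{k+1}=\pi^k$ for some $k$. That sweep visits each entry once, so it changes none of them. Every entry of $\pi^k$ therefore maximizes (5) with $\pi=\pi^k$. This is (3) at every state, so $\pi^k$ is $G_d$-locally optimal. □

**Proof of Corollary 5.3**

Part (i) follows from Theorem 5.1 and Corollary 4.4.

For (ii), refilling the tables preserves the joint policy, so (8) still holds. In an infinite run, $V^{\pi^k}$ would therefore be eventually constant. Both sides of (8) would then equal $V^{\pi^k}(s)$, and Lemma B.1 would force $\pi^{k+1}(s)=\pi^k(s)$ for all $s$. The CG and the ADG would stop changing, leaving an infinite run on a fixed ADG, contrary to Theorem 5.1. So the run ends with a sweep that changes nothing. The final policy is locally optimal for an ADG compatible with its CG, and Corollary 4.4 applies. □

## C READING OF THE UPDATE RULE

Display (12) of Ding et al. [2026] writes the actions of the agents after $i$ as $\pi^k_{(>i),N_d[i]}(s,a_{N_d[i]})$. Taken literally, this makes them respond to the *old* actions of the unforced agents before $i$, although the objective is evaluated at the new ones. Their update (32), like our (5), makes them respond to the new actions. The following example shows that the literal reading can cycle, so the theorem must be understood with (32).

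Take one state, $\gamma=0$, three agents with actions in $\{0,1\}$, the single ADG edge $(1,3)$, and

$$r(a)=2\cdot\mathbf 1[a_1=a_3]+\mathbf 1[a_2\ne a_3].$$

Start with $\pi_1=\pi_2=c$ and $\pi_3(a_1)=a_1$, and apply the literal rule.

- Agent 1 maximizes $r(a_1,c,a_1)$ and moves to $1-c$.
- Agent 2 maximizes $r(1-c,a_2,c)$, in which agent 3 still answers the old action of agent 1. It also moves to $1-c$.
- Agent 3 keeps its table, since matching agent 1 gains 2 and loses at most 1.

Each sweep thus replaces $c$ by $1-c$, and the iteration never stops. Under (5), agent 2 instead maximizes $r(1-c,a_2,1-c)$ and keeps $c$, which attains the maximum reward 3.
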